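# PAC-Causal Learnability of Age-Adjusted Case Series: From Common Windows to Staggered Follow-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical self-controlled case series (SCCS) has no nuisance parameter. Its PAC-causal (PACC) sample complexity is $\log(1/\delta)/(\kappa\epsilon^2)$, where $\kappa$ is the exposure contrast. Applied analyses must also remove an unknown age effect, and their cases enter and leave observation at different ages. We determine the cost of this adjustment when entry and exit lie on a grid of $k$ periods and the age effect is unrestricted. For a fixed age-adjusted contrast $\kappa$, the sample complexity has order $\log(1/\delta)/\epsilon^2+\sqrt{k\log(1/\delta)}/\epsilon$, and exact conditional likelihood attains it. The identification strength is still $\kappa\epsilon^2$, yet the coefficient of the square-root term is $e^{\Theta(1/\kappa)}$ for large $k$. The complexity is $k^{1/2+o(1)}$ exactly when $\kappa\log k\to\infty$, and it is at least $k^{1-o(1)}$ when $\kappa\log k\to0$.

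## 1 Introduction

Studies of vaccine and drug safety often compare a person's exposed time with the same person's unexposed time. The SCCS (Farrington, 1995) makes this comparison by conditioning on the occurrence of an event, which cancels the individual's baseline rate. Wei, Jha and Page (2025) use it as their first example of PACC learnability. In their version the baseline is constant in time, and identification strength alone determines the sample size.

Incidence usually changes with age, however, and exposure is often scheduled by age. An age effect does not cancel within a person. It has to be removed by comparing different people, who can be compared directly only at ages when both are observed. **When cases enter and leave observation at different ages, how many are needed to separate the exposure effect from an unknown age effect?**

Earlier work supplies estimators for this problem, including semiparametric maximum likelihood (Farrington and Whitaker, 2006) and pair matching (Denz et al., 2026). Their justification is asymptotic. To our knowledge, neither a uniform finite-sample guarantee nor a lower bound on the cost of age adjustment is available for staggered follow-up.

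We make three contributions. First, we find the sample complexity at fixed contrast, jointly in $k$, $\epsilon$ and $\delta$. It is attained without tuning and without estimating the age effect. Second, we prove that the coefficient of $\sqrt k$ is exponential in the inverse contrast, with upper and lower bounds that match up to the constant in the exponent. Third, we show that the square-root law ends when the contrast falls to order $1/\log k$, and that it fails at small fixed contrast if follow-up may contain one gap.

## 2 Age-Adjusted Case Series

Throughout, $|\beta|\le B$ and $\ell=\log(1/\delta)$. The positive constants $c,C,\kappa_0,\epsilon_0$, and those hidden in $\lesssim$, $\asymp$ and $\Theta$, depend only on $B$ unless a subscript is shown. We assume $\kappa\le\kappa_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$, with $\kappa_0$ and $\epsilon_0$ sufficiently small.

**Model setup.** Age ranges over $[0,k)$, divided into $k$ unit *periods*. A case has a *design* $D=(O,X)$. Its observation window $O$ is a half-open interval with integer endpoints. Its exposure $X:O\to\{0,1\}$ is the indicator of finitely many risk intervals.

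The event intensity is $\nu\,\mu(t)e^{\beta X(t)}$. Here $\nu$ is the individual's baseline, and the common age effect $\mu$ is any positive integrable function. As in Wei et al., each case has one event. Its age $T$ has conditional density

$$
p(t\mid D)=\frac{\mu(t)e^{\beta X(t)}\mathbf 1_O(t)}{\int_O\mu(s)e^{\beta X(s)}\,ds}.
$$

We observe $n$ independent copies of $(D,T)$. The law $G$ of $D$ is arbitrary and unknown. The target $\beta$ is causal under the usual SCCS conditions: events do not affect exposure or follow-up, and age is the only time-varying confounder.

For a class $\mathcal M$, let $n^*(\mathcal M)$ be the least $n$ at which some estimator satisfies $\Pr(|\hat\beta-\beta|>\epsilon)\le\delta$ throughout $\mathcal M$. With $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, the *identification strength* $S_{\mathcal M}(\epsilon)$ is the infimum of $h^2$ over pairs of models whose effects differ by more than $\epsilon$. Proposition 1 of Wei et al. states that $n^*\gtrsim\ell/S_{\mathcal M}(2\epsilon)$ whenever $0<S_{\mathcal M}(2\epsilon)<1/2$.

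**Identification strength.** Only the variation in exposure that age cannot explain identifies $\beta$.

**Definition 1 (Age-adjusted contrast).** Given $D\sim G$, draw $T,T'$ independently with density proportional to $\mu$ on $O$. The contrast of the model is

$$
\frac12\inf_f\ \mathbb E\min\Big\{1,\ \big[X(T)-X(T')-f(T)+f(T')\big]^2\Big\},
$$

where $f$ ranges over measurable functions of age.

For constant $\mu$, the choice $f=0$ gives the contrast $\mathbb E[W(1-W)]$ of Wei et al., where $W$ is the exposed fraction of the window. We consider three classes:

- $\mathcal M_k(\kappa)$ contains all models with contrast at least $\kappa$.
- $\mathcal M_k^{\rm grp}(\kappa)$ is the subclass in which $\mu$ and $X$ are constant on periods. This is the standard model with $k$ age groups.
- $\mathcal M_k^{\rm gap}(\kappa)$ is defined like $\mathcal M_k^{\rm grp}(\kappa)$, except that a window may be a union of two intervals.

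For the last two classes we assume $k\ge2$.

**Proposition 1 (Identification floor).** Each of these classes has $S_{\mathcal M}(\epsilon)\asymp\kappa\epsilon^2$, and hence $n^*\gtrsim\ell/(\kappa\epsilon^2)$. For a common window the floor is attained: $n^*(\mathcal M_1(\kappa))\asymp\ell/(\kappa\epsilon^2)$.

The proof is in Appendix A. Any cost beyond this floor therefore comes from differences between windows. Table 1 collects the results.

*Table 1: Sample complexity by pattern of follow-up. The identification strength has order $\kappa\epsilon^2$ in every row.*

| Follow-up | Order of $n^*$ |
|---|---|
| Common window | $\ell/(\kappa\epsilon^2)$ |
| Intervals, $\kappa$ fixed | $\ell/\epsilon^2+\sqrt{k\ell}/\epsilon$ |
| Intervals, $k\ge e^{1/\kappa}\ell/\epsilon^2$ | $e^{\Theta(1/\kappa)}\sqrt{k\ell}/\epsilon$ |
| Intervals, $\kappa\log k\to0$ | at least $k^{1-o(1)}$ |
| One gap allowed | at least $k^{1-C\kappa^{1/3}}$ |

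## 3 Staggered Follow-Up

**The estimator.** Condition on the designs and on the unordered event ages $t_1,\dots,t_n$. The assignment $\sigma$ of ages to cases then has law

$$
p_\beta(\sigma)\ \propto\ \prod_{i=1}^n \mathbf 1\{t_{\sigma(i)}\in O_i\}\,e^{\beta X_i(t_{\sigma(i)})},
$$

which involves neither $\mu$ nor $G$. Let $\hat\beta$ maximize this conditional likelihood over $[-B,B]$.

**Theorem 1 (PACC sample complexity under staggered follow-up).** Every model in $\mathcal M_k(\kappa)$ satisfies

$$
\Pr\big(|\hat\beta-\beta|>\epsilon\big)\le4\exp\Big\{-e^{-C/\kappa}\,\epsilon^2\min\Big(n,\frac{n^2}k\Big)\Big\}.\tag{1}
$$

Conversely, if $k\ge1/\kappa$, then

$$
n^*\big(\mathcal M_k^{\rm grp}(\kappa)\big)\gtrsim\min\Big\{e^{c/\kappa}\frac{\sqrt{k\ell}}{\epsilon},\ \ k^{2/3}\Big(\frac{\ell}{\epsilon^2}\Big)^{1/3}\Big\}.\tag{2}
$$

Consequently, both $\mathcal M_k(\kappa)$ and $\mathcal M_k^{\rm grp}(\kappa)$ satisfy

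$$
n^*\asymp_\kappa\frac{\ell}{\epsilon^2}+\frac{\sqrt{k\ell}}{\epsilon}\quad\text{for all }k,
\qquad
n^*=e^{\Theta(1/\kappa)}\,\frac{\sqrt{k\ell}}{\epsilon}\quad\text{for }k\ge e^{1/\kappa}\frac{\ell}{\epsilon^2}.
$$

The proofs are in Appendices B and C. In (1), $k$ restricts only the window endpoints, so $\mu$ and $X$ may vary on arbitrarily fine scales. The same bound holds on any finer grid if every window carries at least a fraction $1/k$ of $\int\mu$. With no restriction on the windows, the class contains a rescaled copy of every $\mathcal M_k(\kappa)$ and is not PACC learnable.

**The square root.** Call two observations $(D,t)$ and $(D',t')$ an *informative pair* if

$$
t,t'\in O\cap O'\qquad\text{and}\qquad X(t)-X(t')\ne X'(t)-X'(t').
$$

Exchanging their ages changes the likelihood by a factor that depends on $\beta$ but not on $\mu$. The contrast is a global quantity, and it could be carried by long chains of overlapping windows that no pair reveals. The main step of the proof limits this possibility. If informative pairs are sufficiently rare, then exposure histories can be pieced together into a single function of age that explains nearly all of them. A birthday calculation then gives order $n^2/k$ disjoint informative pairs when $n\le k$.

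**The exponential factor.** Suppose that incidence halves $L$ times, stays low for a while, and then doubles $L$ times. Short windows connect consecutive ages across this valley, and one long window connects its two ends. The resulting cycle identifies $\beta$ with contrast of order $1/L$. But a case with the long window has its event on the valley floor with probability exponentially small in $L$. If exposure occurs only on the floor, informative pairs are exponentially rare. Appendix C shows that no other statistic of two cases can replace them.

**Relation to classical SCCS theory.** Conditioning on order statistics goes back to Kalbfleisch (1978), and its pairwise form is used by Liang and Qin (2000). The common-window bound in Proposition 1 is a direct application of that idea. Denz et al. (2026) use a related cancellation between two exposed individuals to obtain asymptotic unbiasedness under arbitrary time effects. Pairwise methods take a supply of usable pairs as an assumption. Theorem 1 derives that supply from identification and determines how small it can be.

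## 4 Weak Contrast and Gaps in Follow-Up

The exponential factor does not grow indefinitely at fixed $k$. In the grouped model it eventually becomes cheaper to estimate all $k$ age parameters. The next result shows that nearly this many cases are then necessary.

**Theorem 2 (Nearly linear sample complexity).** For all $k\ge2$:

(i) $n^*(\mathcal M_k^{\rm grp}(\kappa))\gtrsim k^{1-C\sqrt{\kappa\log k}}$;

(ii) $n^*(\mathcal M_k^{\rm gap}(\kappa))\gtrsim k^{1-C\kappa^{1/3}}$;

(iii) both classes satisfy $n^*\lesssim(k+\ell)/(\kappa\epsilon^2)^2$.

The proof is in Appendix D. Part (iii) is a routine minimum-distance bound, included for comparison. Part (ii) shows that Theorem 1 needs uninterrupted windows.

**Corollary 1 (Threshold in the contrast).** Fix $\epsilon$ and $\delta$, let $k\to\infty$, and consider $\mathcal M_k^{\rm grp}(\kappa_k)$. Then $n^*=k^{1/2+o(1)}$ if and only if $\kappa_k\log k\to\infty$. If $\kappa_k\log k\to0$ and $\kappa_k=k^{-o(1)}$, then $n^*=k^{1+o(1)}$.

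**Relation to the general PACC bound.** Wei et al. bound sample complexity by terms for identification, target complexity and nuisance estimation. They leave open whether the nuisance term is necessary. In this model the answer depends on identification strength. At fixed contrast, order $\sqrt k$ cases suffice, far fewer than the number of nuisance parameters. At contrast $1/\log^3k$, order $k$ cases are required. In particular, no bound of the form $k^{0.99}\operatorname{poly}(\ell,1/S_{\mathcal M}(\epsilon))$ holds.

## 5 Related Work

**Truncation and two-way effects.** Permutations with interval restrictions arise for doubly truncated data (Efron and Petrosian, 1999). Diaconis, Graham and Holmes (2001) show that transpositions connect such permutations. This is the closest qualitative precursor of our Lemma 2, but it does not bound how often informative transpositions occur in a sample. Jochmans (2017) removes multiplicative two-way effects by comparing four cells. For entropic optimal transport with bounded cost, an analogue of the common-window case, Rigollet and Stromme (2022) obtain dimension-free rates.

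**Proof techniques.** Lemma 2 is an agreement theorem in the spirit of Dinur and Kaufman (2017), with interval geometry in place of expansion. Its proof borrows the shifting idea of Baker (1994) and a counting argument of the kind used for well-separated pairs (Callahan and Kosaraju, 1995). The lower bounds use Poisson mixtures with matching moments, a standard method for large alphabets (Wu and Yang, 2016). Robins and Ritov (1997) gave the classical example in which an unrestricted nuisance prevents uniform estimation of an identified causal effect.

## 6 Conclusion and Discussion

With a common window, age adjustment costs only the contrast that it removes. Staggered follow-up adds a term of order $\sqrt k$ whose coefficient is exponential in the inverse contrast. Classes with the same identification strength can therefore have very different sample complexities, depending on how their windows overlap.

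Several questions remain. We have not matched the constants in the exponent, or found the best dependence on $\kappa$ when $k$ is small relative to $\ell/\epsilon^2$. The exponential lower bound uses age effects whose range is itself exponential in $1/\kappa$, so a bounded range may permit a better coefficient. The normalizing constant of the conditional likelihood is a permanent, and we make no claim about computation.

## AI Use Statement

This paper, including its proofs, was produced by an AI system and has not been independently refereed.

---

# Supplementary Materials

## A Proof of the Identification Floor

Let $P$ be the law of $(D,T)$, and let $P_0$ be the law with the same $G$ and $\mu$ but with $\beta=0$. Then $e^{-B}\le dP/dP_0\le e^B$. Write $\nabla f=f(T)-f(T')$.

**Identification strength.** Take two models with conditional densities $p,p'$ and $|\beta-\beta'|>\epsilon$. Given $D$, the log ratio $g=\log(p'/p)$ equals $(\beta'-\beta)(X-f)$ plus a constant, where $f=\log(\mu/\mu')/(\beta'-\beta)$. Since $(1-e^{g/2})^2\gtrsim\min(1,g^2)$,

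$$
h^2\big(p(\cdot\mid D),p'(\cdot\mid D)\big)\gtrsim\mathbb E\big[\min\{1,(\nabla g)^2\}\mid D\big]\ge\epsilon^2\,\mathbb E\big[\min\{1,(\nabla X-\nabla f)^2\}\mid D\big],\tag{3}
$$

with $T,T'$ as in Definition 1. The triangle inequality and data processing give $h(Gp,Gp')\le h(Gp,G'p')+h(G',G)\le2h(Gp,G'p')$. Averaging (3) over $G$ therefore gives $S_{\mathcal M}(\epsilon)\gtrsim\kappa\epsilon^2$.

For the converse, take $\mu=1$ and one window, $[0,2)$ if $k\ge2$ and $[0,1)$ otherwise. Expose its first half with probability $16\kappa$, and otherwise expose nothing. The ages $T,T'$ fall in different halves with probability $1/2$. Given such ages, the loss in Definition 1 averages at least $4\kappa$ for every $f$. So the contrast is at least $\kappa$. The effects $0$ and $2\epsilon$ give $h^2\lesssim\kappa\epsilon^2$.

**An exchange lemma.** The following lemma is used for both the common window and staggered windows.

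**Lemma 1.** Let a randomized rule, which may depend on the true model, attach labels to the sample. Let the labelled sample determine $Z$ disjoint informative pairs. Suppose that exchanging the ages within any of these pairs changes neither the conditional probability of the labels nor the pairs selected. Then

$$
\Pr(|\hat\beta-\beta|>\epsilon)\le2\big(\mathbb Ee^{-c\epsilon^2Z}\big)^{1/2}.
$$

*Proof.* Let $M$ consist of the designs and the unordered ages. Put $b=\beta+\epsilon$, and assume $b\le B$, since otherwise $\hat\beta>b$ is impossible. The conditional log-likelihood is concave, so $\hat\beta>b$ implies $p_b(\sigma)\ge p_\beta(\sigma)$ at the observed assignment. Hence

$$
\Pr(\hat\beta>b)\le\mathbb E\sqrt{p_b(\sigma)/p_\beta(\sigma)}=\int\sqrt{dP^{\otimes n}\,dQ},
$$

where $Q$ gives $M$ its true law and then draws $\sigma$ from $p_b$. Attaching labels by the same rule under both laws leaves this affinity unchanged.

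Let $\mathcal F$ record the labelled sample, except for which age belongs to which case within each selected pair. It determines $M$. By the exchange assumption, these $Z$ binary choices are independent given $\mathcal F$. Their log odds are $\beta\Delta_e$ under $P^{\otimes n}$ and $b\Delta_e$ under $Q$, where $|\Delta_e|\in\{1,2\}$. Each therefore has affinity at most $e^{-c\epsilon^2/2}$. By Cauchy–Schwarz, the total affinity is at most

$$
\int e^{-c\epsilon^2Z/2}\sqrt{dP_{\mathcal F}\,dQ_{\mathcal F}}\le\big(\mathbb Ee^{-c\epsilon^2Z}\big)^{1/2}.
$$

The lower tail is symmetric. ∎

**The common window.** Pair cases $2i-1$ and $2i$, and select the informative pairs. Taking $f=X'$ in Definition 1 and averaging over $D'$ shows that a pair is informative with $P_0^{\otimes2}$-probability at least $2\kappa$. Thus $Z$ is binomial with mean $\gtrsim n\kappa$, and Lemma 1 gives $n^*\lesssim\ell/(\kappa\epsilon^2)$. This proves Proposition 1. ∎

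## B Proof of the Upper Bound in Theorem 1

Replace age $t$ by $\int_0^t\mu$. This changes neither $\hat\beta$ nor the contrast. Now $\mu=1$, and the window endpoints lie in a set $E$ of $k+1$ real numbers. We still call the intervals between consecutive points of $E$ periods. Write $|O|$ for the length of a window and $r(O)$ for its right endpoint.

Put $w(dD)=G(dD)/|O|$, so that $P_0(dD,dt)=w(dD)\mathbf 1_O(t)\,dt$. For a set $\mathcal S$ of designs, define

$$
V_{\mathcal S}(t)=w\{D\in\mathcal S:t\in O\},\qquad V_{\mathcal S}[t,r)=w\{D\in\mathcal S:O\supseteq[t,r)\}.
$$

We omit $\mathcal S$ when it contains all designs. Thus $V$ is the density of $T$ under $P_0$, and it is constant on periods. For every $t$ and every $y>0$,

$$
w\big\{D\in\mathcal S:\ t\in O,\ V_{\mathcal S}[t,r(O))<y\big\}\le y.\tag{4}
$$

Indeed, if $r$ is the smallest right endpoint in this set, then all its windows contain $[t,r)$. The mirror image of (4) holds for left endpoints.

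Set $K=24/\kappa$ and $\eta=\kappa/16$.

**Step 1: levels.** Let $v(O)=\min_OV$. Every point of $O$ lies between $T$ and an endpoint of $O$. So (4) and its mirror image, applied with threshold $yV(t)$, give $P_0\{v(O)<yV(T)\}\le2y$. Hence $\mathbb E_0\log\{V(T)/v(O)\}\le2$.

Let $\Lambda_j=e^{jK+U}$ for $j\in\mathbb Z$. An age $t$ has *level* $j$ if $V(t)\in(\Lambda_{j-1},\Lambda_j]$. A window has level $j$ if $v(O)$ lies in that interval. Averaging over $U$ uniform on $[0,K)$ shows that we can fix $U$ with

$$
P_0\{T\text{ and }O\text{ have different levels}\}\le2/K.
$$

*Retain* a design if at least half the length of its window has the window's level. By Markov's inequality, the other designs have $G$-mass at most $4/K$.

Let $\mathcal S_j$ be the retained designs of level $j$. Then

$$
V_{\mathcal S_j}(t)\le2\Lambda_j\quad\text{for all }t.\tag{5}
$$

To see this, note that each such window through $t$ contains a period with $V\le\Lambda_j$. It therefore contains the nearest such period to the left of $t$ or the nearest to the right, possibly the period of $t$ itself.

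**Step 2: buckets.** If $2^{s-1}<|O|\le2^s$, let $J(O)=[i2^s,(i+2)2^s)$, where $[i2^s,(i+1)2^s)$ contains the left endpoint of $O$. Then $O\subset J(O)$ and $|J(O)|<4|O|$. A *bucket* $a=(j,J)$ consists of the designs $\mathcal S_a=\{D\in\mathcal S_j:J(O)=J\}$. We keep the buckets with $G_a:=G(\mathcal S_a)>0$.

There are $O(k)$ buckets. To prove this, set $E_s=E$ for very negative $s$, and recursively let $E_s$ be a maximal $2^s$-separated subset of $E_{s-1}$. Every point of $E$ is within $2^{s+1}$ of $E_s$.

The endpoints of a window of scale $s$ are thus within $2^{s-2}$ of two points of $E_{s-3}$. These two points are distinct and less than $2^{s+1}$ apart, so one of them is missing from $E_{s+1}$. Charge $J(O)$ to that point. A point leaves the sets $E_s$ only once, so it is charged at no more than four scales, and by $O(1)$ intervals at each. Hence $O(k)$ intervals $J$ occur.

Each $J$ occurs with at most eight levels, because each such level occupies at least $|J|/8$ of it. This proves the count. If instead every window has at least a fraction $1/k$ of the total length, summing over scales again gives $O(k)$ intervals $J$. This count is the only way in which $k$ enters the bound.

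For $a=(j,J)$, define

$$
H_a=\Big\{t:V_{\mathcal S_a}(t)\ge\frac{\eta G_a}{|J|}\Big\}\subset J,\qquad g_a=\frac{\eta G_a}{2\Lambda_j|J|}.
$$

By (5), $\sum_ag_a\mathbf 1_{H_a}(t)\le1$, where the sum is over the buckets of any one level.

The *host measure* of $a$ is $P_0$ restricted to $\mathcal S_a\times H_a$. The *guest measure* is $g_aP_0$ restricted to $\mathcal S_j\times H_a$. Both have mass at most $G_a$, the second by (5). Let $\pi_a\le G_a^2$ be the mass of informative pairs under their product.

**Step 3: from contrast to informative pairs.**

**Lemma 2 (Agreement on intervals).** We have
$$\sum_a\frac{\pi_a}{G_a}\ge\gamma:=\frac{\kappa\eta^4e^{-K}}{96}.$$

*Proof.* We construct a random function $f$ of age and bound the probability that $\nabla X\ne\nabla f$.

*Cores.* For $D\in\mathcal S_a$, with $a=(j,J)$ and $r=r(O)$, let $O^*$ be the set of $t\in O$ satisfying

$$
V_{\mathcal S_j}[t,r)\ge\eta\Lambda_{j-1}\qquad\text{and}\qquad V_{\mathcal S_a}[t,r)\ge\eta G_a/|J|.
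$$

Both left sides are nondecreasing in $t$. So $O^*=[u,r)$ for some $u\le r$, and $O^*\subset H_a$. Define the *core* $O^\circ=[u+\eta|O|,\ r-\eta|O|)$, which may be empty.

Call $(D,T)$ *good* if $D$ is retained, $T$ has the level of $O$, and $T\in O^\circ$. The first two requirements fail with $P_0$-probability at most $6/K$. Among the remaining observations, (4) bounds the mass violating the first inequality above by

$$
\sum_j\int_{\{t\text{ of level }j\}}\eta\Lambda_{j-1}\,dt\le\eta\int V=\eta.
$$

It bounds the mass violating the second by $\sum_a\eta G_a\le\eta$. Trimming to the core removes at most $2\eta$. Thus $P_0(\text{not good})\le6/K+4\eta=\kappa/2$. Definition 1 now implies that, for every $f$,

$$
\Pr\big\{(D,T)\text{ and }(D,T')\text{ are good},\ \nabla X\ne\nabla f\big\}\ge\kappa.\tag{6}
$$

*Construction of $f$.* Fix $j$. Where $V_{\mathcal S_j}(t)\ge\eta\Lambda_{j-1}$, let $\phi(t)$ be the largest $r\in E$ with $r>t$ and $V_{\mathcal S_j}[t,r)\ge\eta\Lambda_{j-1}$. This function is constant on periods, and its domain contains $[t,\phi(t))$ whenever it contains $t$.

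Start a walk at the leftmost point of the domain, and draw $z_{i+1}$ uniformly from $(z_i,\phi(z_i))$. Almost surely the walk converges to the right endpoint of a period on which $\phi$ equals that endpoint. Restart at the next point of the domain, and continue. After finitely many restarts, the pieces $[z_i,z_{i+1})$ cover the domain. For $D\in\mathcal S_j$ we have $\phi\ge r(O)$ on $O^*$, so no limit point or restart lies in the interior of $O^*$.

Given the walk, draw for each piece a design $D_i$ from the normalized restriction of $w$ to $\{D'\in\mathcal S_j:O'\supseteq[z_i,\phi(z_i))\}$. Its conditional law is at most $w/(\eta\Lambda_{j-1})$. Set $f_j=0$ at each starting point, and put

$$
f_j(y)=f_j(z_i)+X_i(y)-X_i(z_i)\qquad\text{for }z_i\le y\le z_{i+1}.
$$

Let $f=f_j$ at ages of level $j$, with value zero where $f_j$ is undefined.

*Density of walk points.* Fix $D\in\mathcal S_a$, with $a=(j,J)$ and $O^*=[u,r)$. At $y\in O^\circ$, the expected density of points of the level-$j$ walk is

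$$
\mathbb E\sum_i\frac{\mathbf 1\{z_i<y<\phi(z_i)\}}{\phi(z_i)-z_i}.
$$

A term with $z_i\le u$ is at most $1/(y-u)$ times the conditional probability that step $i$ crosses $u$. A term with $u<z_i<y$ is at most $1/(r-y)$ times the conditional probability that step $i$ crosses $y$, because $\phi(z_i)\ge r$. Each point is crossed at most once. So the density is at most $2/(\eta|O|)$.

A step from a core point has transition density at most $1/(\eta|O|)$.

*Telescoping.* Suppose that $T,T'\in O^\circ$, and list these two ages and the walk points between them in increasing order. The ages $T,T'$ are uniform on $O$ and independent of the walk. A consecutive pair $(y,y')$ in the list is of one of four types: two ages, age then walk point, walk point then age, or two walk points. The expected density of such pairs on $O^\circ\times O^\circ$ is therefore at most

$$
\frac{2+4+4+2}{\eta^2|O|^2}=\frac{12}{\eta^2|O|^2}.
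$$

Each consecutive pair lies in one closed piece. If $\nabla X\ne\nabla f_j$, then some pair satisfies $X(y)-X(y')\ne X_i(y)-X_i(y')$, where $D_i$ is the design of its piece. In that case $(D,y)$ and $(D_i,y')$ form an informative pair with $y,y'\in H_a$.

Averaging (6) over $f$, and using $G(dD)/|O|^2\le4w(dD)/|J|$, we obtain

$$
\begin{aligned}
\kappa&\le\sum_{a=(j,J)}\int_{\mathcal S_a}\frac{12\,G(dD)}{\eta^2|O|^2}\int_{\mathcal S_j}\frac{w(dD')}{\eta\Lambda_{j-1}}\iint_{H_a^2}\mathbf 1\{\text{informative}\}\,dy\,dy'\\
&\le\sum_{a=(j,J)}\frac{48}{\eta^3|J|\Lambda_{j-1}}\cdot\frac{\pi_a}{g_a}
=\frac{96e^K}{\eta^4}\sum_a\frac{\pi_a}{G_a}.\qquad\blacksquare
\end{aligned}
$$

**Step 4: selecting disjoint pairs.** Draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, select nothing. Otherwise toss a fair coin for each retained case among the first $n'$:

- On heads, it becomes a host of its own bucket $a$, provided that $T\in H_a$.
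- On tails, it becomes a guest of at most one bucket of its level, choosing $a$ with probability $g_a\mathbf 1_{H_a}(T)$.

Each host or guest of $a$ enters one of $\lceil nG_a\rceil$ slots uniformly at random. Select a slot if it contains exactly one host and one guest, and they form an informative pair. Both ages then lie in $H_a$, so exchanging them preserves the label probabilities and the selection. Lemma 1 applies.

For the calculation, ignore the restriction $n'\le n$, which fails with probability at most $e^{-cn}$. The slots are then independent, and each receives $O(1)$ cases in expectation. Since $P\asymp P_0$, a slot of bucket $a$ is selected with probability $\gtrsim n^2\pi_a/\lceil nG_a\rceil^2$. So $Z$ is a sum of independent Bernoulli variables with mean

$$
m\gtrsim\sum_a\frac{\pi_a}{G_a}\min(n,n^2G_a).
$$

There are at most $Ck$ buckets, and $\pi_a/G_a\le G_a$. Buckets with $G_a<\gamma/(2Ck)$ thus contribute at most $\gamma/2$ to the sum in Lemma 2. The remaining buckets give $m\gtrsim\gamma^2\min(n,n^2/k)$.

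Restoring the restriction, we have $\mathbb Ee^{-c\epsilon^2Z}\le e^{-c'\epsilon^2m}+e^{-cn}$. Since $\gamma\ge e^{-C/\kappa}$, Lemma 1 proves (1). ∎

## C Proof of the Lower Bound in Theorem 1

**Poisson experiments.** Specify age weights $\mu_t$ on periods and weights $u_D>0$ on finitely many designs. Give the *cell* $(D,t)$, for $t\subset O$, the intensity $u_D\mu_te^{\beta X(t)}$. Normalizing these intensities defines a grouped model. Our constructions have total intensity of order $k$ for every parameter value.

Suppose that $n$ cases give an $(\epsilon,\delta)$ guarantee. Observe independent Poisson counts with means $\lambda$ times the intensities, where $\lambda=Cn/k$. They supply $n$ independent cases except with probability $e^{-n}$, which is at most $\delta/2$ by Proposition 1. Hence any two priors on the class, one with $\beta=0$ and one with $\beta=3\epsilon$, can be tested with errors summing to at most $3\delta$. The two mixture laws must then satisfy

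$$
\mathrm{TV}\ge5/8,\qquad\mathrm{KL}\ge\log\frac1{6\delta}\gtrsim\ell.\tag{7}
$$

The second bound uses the standard inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

**Valleys.** A *link* is a window of two adjacent periods. A *valley* is a run of periods containing $N=2L+gd$ links, arranged as follows:

- The age weight falls through $1,\frac12,\dots,\tau$, where $\tau=2^{-L}$.
- It then crosses a *floor* of $g$ segments with $d$ links each, and equals $\tau$ at the ends of every segment.
- It then doubles back to $1$.

Every link is a design. The links on the slopes are unexposed and are weighted to have intensities $1$ and $\frac12$. In each segment, one link is exposed in its right period and the others are unexposed. One further design, the *long window*, covers the whole valley, is unexposed, and has weight $1$. We use $\lfloor k/(N+1)\rfloor$ disjoint valleys.

**Lemma 3.** Suppose that every design has total intensity of order one. Let $m_e$ be the smaller of the two intensities of link $e$. If every valley satisfies $\min_em_e\ge m$ and $\sum_e1/m_e\le R$, with $m\le1\le R$, then the contrast is $\gtrsim N^{-1}\min(m,g^2/R)$.

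*Proof.* Choose one uniform point independently in each period, and evaluate $f$ there. This preserves the expected loss from pairs of distinct periods, so it suffices to consider $f$ constant on periods.

The links of a valley form a cycle with one closing edge, on which the long window joins the two end periods. Give this edge $m_e=1$. In Definition 1, edge $e$ has weight of order $m_e/k$. Let $y_e$ be the increment of $X-f$ along $e$. Around the cycle the increments of $f$ cancel, so $\sum_ey_e=g$.

If some $|y_e|\ge1$, then $\sum_em_e\min(1,y_e^2)\ge m$. Otherwise Cauchy–Schwarz bounds this sum below by $g^2/(R+1)$. Summing over order $k/N$ valleys gives the claim. ∎

**Segments with three links.** Take $d=3$ and $g=L$. In each segment, let the two interior age weights be $\tau y_1,\tau y_2$, and let the link weights be $u_1/\tau,u_2/\tau,u_3/\tau$, with $(y,u)\in[1,2]^5$. Expose the middle link. The intensities that depend on these parameters are

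$$
u_1,\ \ u_1y_1,\qquad u_2y_1,\ \ e^\beta u_2y_2,\qquad u_3y_2,\ \ u_3
$$

for the links, and $\tau y_1,\tau y_2$ for the long window. All cells outside these groups of eight have fixed intensities.

Lemma 3 gives contrast $\gtrsim1/L$. Choose $L=\lfloor c/\kappa\rfloor$. Then every such model lies in $\mathcal M_k^{\rm grp}(\kappa)$, and at least one valley fits when $k\ge1/\kappa$.

Let $\mathcal A$ consist of $1,y_1,y_2$, the six link monomials at $\beta=0$, and their 21 products of degree two. These 30 monomials are distinct. Indeed, the powers of $u$ determine which links occur, and the powers of $y$ then determine the cells. They are therefore linearly independent under the uniform law $\Pi_0$ on $[1,2]^5$.

Let $(\psi_q)_{q\in\mathcal A}$ be the dual basis of their span in $L_2(\Pi_0)$. Let $i(q)$ count the factors of $q$ that come from the exposed cell. Define

$$
\frac{d\Pi_\beta}{d\Pi_0}=1+\sum_{q\in\mathcal A}\big(e^{-\beta i(q)}-1\big)\,\mathbb E_{\Pi_0}[q]\,\psi_q.
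$$

This equals $1+O(\beta)$ uniformly and integrates to one, so it is a density for $\beta=3\epsilon$. By construction,

$$
\mathbb E_{\Pi_\beta}\big[e^{\beta i(q)}q\big]=\mathbb E_{\Pi_0}[q]\qquad(q\in\mathcal A).
$$

Draw the segments independently from $\Pi_0$ under $\beta=0$, and from $\Pi_\beta$ under $\beta=3\epsilon$. Under the two priors, all eight intensities have the same means. All products of two link intensities also have the same means.

**Divergence of one segment.** Assume $\lambda\le1$. Let $\theta\in\mathbb R^8$ be the intensities, with the long-window cells last. Let $\tilde\theta$ be the same vector with the factors $\tau$ removed. A count vector $\mathbf x$ has probability

$$
\frac{\lambda^{|\mathbf x|}\,\tau^{x_7+x_8}}{\mathbf x!}\ \mathbb E\big[e^{-\lambda|\theta|}\,\tilde\theta^{\mathbf x}\big],
$$

where $|\cdot|$ denotes the sum of the coordinates. Under $\Pi_0$ the expectation is bounded below by a constant. Its change between the two priors is at most $\epsilon C^{|\mathbf x|+1}$.

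Expanding the exponential and using the matching moments improves this bound in three cases. The change is $O(\epsilon\lambda^2)$ when $\mathbf x=0$. It is $O(\epsilon\lambda)$ when $|\mathbf x|=1$, and also when $|\mathbf x|=2$ with $x_7=x_8=0$.

These three cases contribute $O(\epsilon^2\lambda^3)$ to the chi-squared divergence, as do all vectors with $|\mathbf x|\ge3$. The remaining vectors have $|\mathbf x|=2$ and a factor $\tau$. Therefore

$$
\mathrm{KL}\le\chi^2\lesssim\epsilon^2(\tau\lambda^2+\lambda^3).
$$

**Conclusion.** There are at most $k$ independent segments, so (7) requires $k\epsilon^2(\tau\lambda^2+\lambda^3)\gtrsim\ell$. Substituting $\lambda\asymp n/k$ and $\tau=2^{-L}$ gives (2). If $\lambda>1$, then $n\gtrsim k$, which together with $n\gtrsim\ell/\epsilon^2$ also gives (2).

The second entry of the minimum in (2) equals $(\sqrt{k\ell}/\epsilon)(k\epsilon^2/\ell)^{1/6}$. The two consequences in Theorem 1 now follow from (1) and (2). When $k\le\ell/\epsilon^2$ or $k<1/\kappa$, Proposition 1 supplies the lower bound at fixed $\kappa$. ∎

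## D Proofs for Weak Contrast and Gaps in Follow-Up

**Theorem 2(i).** We may assume that $k$ is large. Let $2\le d\le\log k$, and use valleys with

$$
L=2d+\lceil\log_2k\rceil+5,\qquad g=\lceil L/d\rceil.
$$

Then $N\asymp\log k$. Put $\rho=2^{-1/d}$. For $\beta\in\{0,3\epsilon\}$, choose $\varphi$ with $\frac54-\cos\varphi=e^\beta$. Independently for each segment, draw $U$ uniformly from $\{1,\dots,d\}$ and set

$$
A_j=\Big|1-\rho\exp\Big(\mathrm i\,\frac{\varphi+2\pi(j+U)}d\Big)\Big|^2,\qquad j=1,\dots,d.
$$

The usual identities for roots of unity give

$$
\prod_jA_j=\big|1-\tfrac12e^{\mathrm i\varphi}\big|^2=e^\beta,\qquad\sum_jA_j=d(1+\rho^2).
$$

Expose the first link. Across it, multiply the age weight by $A_1e^{-\beta}$. Across link $j>1$, multiply it by $A_j$. The age weight then returns to $\tau$ at the end of the segment. Choose the link weights so that link $j$ has intensities $(1,A_j)$.

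Since $A_j\le4$, the age weights on the floor are at most $4^d\tau\le1/(32k)$. For $|\alpha|\le\pi$ we have $|1-\rho e^{\mathrm i\alpha}|^2\gtrsim d^{-2}+\alpha^2$. The angles are spaced by $2\pi/d$, so $\min_jA_j\gtrsim d^{-2}$ and $\sum_j1/A_j\lesssim d^2$. Lemma 3, with $R\asymp gd^2$, gives contrast $\gtrsim1/(d^2\log k)$.

Each $A_j$ is a trigonometric polynomial of degree one in $(\varphi+2\pi U)/d$. Any product of fewer than $d$ of them, with repetitions allowed, thus has a mean that does not depend on $\varphi$. Their sum is also constant. So the two Poisson mixtures give equal probability to every vector of link counts with fewer than $d$ events in the right-hand cells. For one segment, their total variation distance is at most

$$
\Pr\{\mathrm{Poisson}(2\lambda d)\ge d\}\le(2e\lambda)^d.
$$

If $\lambda\le1$, then under either prior the long windows have an event on some floor with probability at most $1/32$. Hence (7) gives $k(2e\lambda)^d+1/16\ge5/8$. It follows that

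$$
n\gtrsim k^{1-1/d}.\tag{8}
$$

This also holds if $\lambda>1$. Take $d=\lfloor\min\{c/\sqrt{\kappa\log k},\ \log k\}\rfloor$, which ensures contrast at least $\kappa$. If this is below two, the stated bound is trivial for large $C$. Otherwise it follows from (8). ∎

**Theorem 2(ii).** Replace each valley by a single segment as above, with end weights $1$ and no slopes. Replace the long window by the union of the two end periods. The proof of Lemma 3 applies with $N=d$ and $g=1$, giving contrast $\gtrsim d^{-3}$. The argument for (8) is unchanged, except that there are no long-window floor events to exclude. Take $d=\lfloor\min\{c\kappa^{-1/3},\log k\}\rfloor$. ∎

**Theorem 2(iii).** We use two standard facts. First, sets defined by one polynomial inequality of bounded degree in $p$ real parameters have VC dimension $O(p)$ (Goldberg and Jerrum, 1995). Second, for independent observations and a class of VC dimension $O(k)$, empirical frequencies are uniformly within $O(\xi)$ of their means with probability $1-\delta/2$, where $\xi=\sqrt{(k+\ell)/n}$.

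Write $\vartheta=(e^\beta,\mu_1,\dots,\mu_k)$. The sets $A=\{(D,t):p_\vartheta(t\mid D)>p_{\vartheta'}(t\mid D)\}$ are defined by inequalities of degree at most four in $(\vartheta,\vartheta')$. Following Yatracos (1985), let $\tilde\vartheta$ minimize, to within $1/n$,

$$
\sup_A\Big|\frac1n\sum_i\big\{\mathbf 1_A(D_i,T_i)-P_\vartheta(A\mid D_i)\big\}\Big|.
$$

Apply the VC bound conditionally on the designs, and use the set that compares $\tilde\vartheta$ with the truth. The fitted and true conditional laws then have average total variation distance $O(\xi)$.

The sets $\{(\nabla X-\nabla f)^2>s\}$, indexed by $f\in\mathbb R^k$ and $s\in[0,1]$, also have VC dimension $O(k)$. Integrate over $s$, and apply Jensen's inequality and the bounded-differences inequality. With probability $1-\delta/2$, this gives

$$
\frac1n\sum_i\mathbb E\big[\min\{1,(\nabla X-\nabla f)^2\}\mid D_i\big]\ge2\kappa-O(\xi)\quad\text{for all }f.
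$$

If $|\tilde\beta-\beta|>\epsilon$, then (3) and $\mathrm{TV}\ge h^2$ imply $\xi\gtrsim\epsilon^2\{2\kappa-O(\xi)\}$. This is impossible once $n\ge C(k+\ell)/(\kappa\epsilon^2)^2$. ∎

**Corollary 1.** If $\kappa_k\log k\to\infty$, then $e^{C/\kappa_k}=k^{o(1)}$, and Theorem 1 gives $n^*=k^{1/2+o(1)}$.

Otherwise $\kappa_k\le a/\log k$ along a subsequence, for some fixed $a$. The class grows as $\kappa$ decreases, so (2) gives $n^*\gtrsim\min(k^{1/2+c/a},k^{2/3})$ along that subsequence.

The last assertion follows from Theorem 2(i) and (iii). ∎
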